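# Which Adaptive Samplers Generalize? A Trichotomy for Pairwise SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case generalization gap of pairwise stochastic gradient descent (SGD) when each pair is drawn with probability proportional to a score computed from its current loss and gradient norm. The score may be any positive Lipschitz function, and the update may carry a full or partial importance-sampling correction, or none. Existing PAC-Bayes bounds are typically vacuous for these samplers, whose divergence from uniform sampling grows linearly with the number of iterations.

Let $n$ be the sample size and $\tau$ the sum of the step sizes. For convex Lipschitz losses and at least $n^2$ iterations, every such sampler has one of three worst-case rates, up to logarithms:
$$\frac1{\sqrt n}+\frac\tau n,\qquad \sqrt{\frac\tau n}+\frac{\tau^{3/2}}n,\qquad\text{or}\qquad\frac\tau{\sqrt n}.$$
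The first holds for unbiased importance sampling and for scores that increase with the loss. The second holds for every other loss-based score, and the third for every biased sampler that uses the gradient norm. Overfitting therefore begins at $\tau\approx n$, $n^{2/3}$ or $n^{1/2}$. The lower bounds hold for each individual sampler. On smooth losses, all samplers satisfy the second bound, already after $n$ iterations.

## 1 Introduction

Ranking, AUC maximization and metric learning minimize an average over pairs of examples. There are quadratically many pairs and most are uninformative, so practitioners let the current model choose which ones to train on. Some rules favour a large loss (Katharopoulos and Fleuret, 2017). Others favour a small loss (Kumar et al., 2010), an intermediate loss (Schroff et al., 2015), or a large gradient (Zhao and Zhang, 2015). Each rule feeds the training data back into the choice of training data. We ask which of them preserve the generalization of SGD.

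London (2017) and Zhou, Lei and Kabán (2023, 2025a) approach this question by treating the law $\mathrm Q$ of the sampled indices as a PAC-Bayes posterior, with uniform sampling $\mathrm P$ as the prior. For pairwise SGD with $T\asymp n$ or $T\asymp n^2$ iterations, Zhou et al. (2025a) give bounds of order $(1+\mathrm{KL}(\mathrm Q\|\mathrm P))/\sqrt n$, up to logarithms. However, a sampler that keeps a fixed preference among the pairs adds a constant to the divergence at every iteration. The bound then exceeds the range of the loss. The divergence also ignores which pairs are preferred, and we show that this decides the rate.

Our contributions are as follows. Throughout, $\eta$ is the step size and $\tau=\eta T$.

- We prove dimension-free generalization bounds for score-based samplers, with no divergence term (Theorem 4.3). They cover the data-dependent correction factor of importance sampling, which Zhou et al. (2025a) single out as the main obstacle to an analysis.
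- We prove matching lower bounds for every sampler in the family (Theorem 4.5). This gives the classification in Table 1 (Theorem 4.6).
- We give a method that applies although the iteration can amplify perturbations exponentially. A run on part of the data can follow the true run if it receives $\widetilde O(\tau)$ bits of advice. We then chain over the size of the omitted part.

Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results. Proofs are in the appendices.

| Type | Sampler | Worst-case gap | Gap at $\tau=\sqrt n$ | Overfits at |
|---|---|---|---|---|
| I | Unbiased, or score nondecreasing in the loss | $n^{-1/2}+\tau/n$ | $n^{-1/2}$ | $\tau\approx n$ |
| II | Biased, any other function of the loss | $\sqrt{\tau/n}+\tau^{3/2}/n$ | $n^{-1/4}$ | $\tau\approx n^{2/3}$ |
| III | Biased, uses the gradient norm | $\tau/\sqrt n$ | $1$ | $\tau\approx n^{1/2}$ |

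*Table 1: Rates for bounded convex Lipschitz losses and $T\ge n^2$, tight up to logarithms for every sampler of the given type. The usual non-smooth tuning $T=n^2$, $\eta=T^{-3/4}$ has $\tau=\sqrt n$.*

## 2 Related Work

**Non-uniform Sampling.** Our family contains gradient-norm importance sampling (Zhao and Zhang, 2015) and the partially corrected, loss-based rule of Katharopoulos and Fleuret (2017), both with additive smoothing. The latter authors observe that loss-based sampling follows the gradient of a transformed loss. This observation underlies our treatment of type I. Kawaguchi and Lu (2020) bound the risk of a rule that selects the largest losses in terms of the complexity of the model class. Nikolakakis et al. (2023) obtain tight bounds for schedules that do not depend on the data.

**Generalization through Algorithmic Stability.** Stability gives the rate $\tau/n$ for uniformly sampled SGD on smooth convex losses (Hardt et al., 2016), and $\tau/n+\eta\sqrt T$ without smoothness (Bassily et al., 2020). Lei et al. (2020, 2021) treat pairwise losses. The high-probability theory of Feldman and Vondrák (2019) and Bousquet et al. (2020) was recently made sharp by Nguyen-Cung and Nguyen (2026) and Dewasurendra (2026). For type II samplers, the usual stability recursion loses a factor $e^{C\tau}$.

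**Generalization through PAC-Bayes and Compression.** The closest results are those of London (2017) and Zhou et al. (2023, 2025a,b). They allow arbitrary samplers, at a price that grows with the divergence from the prior.

Our upper bounds combine several known ideas. These are sample compression (Littlestone and Warmuth, 1986), priors built from a random part of the sample (Negrea et al., 2019), and dyadic decompositions as in Bousquet et al. (2020). The advice consists of matching-pursuit steps (Mallat and Zhang, 1993), used in the spirit of the sparse corrections of Hardt and Rothblum (2010).

**Lower Bounds in Stochastic Convex Optimization.** We use losses that vanish on the sample but not on the population, as in Shalev-Shwartz et al. (2010) and Feldman (2016). We also write the sample into the iterate and decode it by a maximum of affine functions, following Koren et al. (2022) and Schliserman et al. (2024); see also Burla and Livni (2026). The new ingredient is that the sampler amplifies the decoded information, which produces gaps far above the stability rate.

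## 3 Preliminaries

### 3.1 Pairwise Learning and $U$-statistics

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ with $n\ge4$, and let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$.

**Assumption 1** (in force throughout). Each $\ell(\cdot;z,\tilde z)$ is convex and $1$-Lipschitz on $\mathbb R^d$ and takes values in $[0,1]$ on $\mathcal W$. A measurable choice $g(\cdot;z,\tilde z)$ of subgradient is fixed.

**Assumption 2** (used only where stated). Each $\ell(\cdot;z,\tilde z)$ has an $\alpha$-Lipschitz gradient on $\mathbb R^d$.

For $D\subseteq[n]$, let $E(D)$ be the set of ordered pairs of distinct elements of $D$, and put $E=E([n])$. For $e=(i,j)$, write $\ell_e(w)=\ell(w;z_i,z_j)$, and define $g_e(w)$ likewise. We write $\operatorname{avg}_F$ for the average over $e\in F$. The risk and the generalization gap are
$$R(w)=\mathbb E_{z,\tilde z}\,\ell(w;z,\tilde z),\qquad G(w)=R(w)-\operatorname{avg}_E\ell_e(w).$$
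Pointwise learning is the special case in which $\ell$ ignores $\tilde z$.

If $U$ is a second-order $U$-statistic of $m\ge2$ i.i.d. points with kernel in $[-1,1]$, the inequality of Hoeffding (1963) gives
$$\Pr(|U-\mathbb EU|>x)\le2e^{-mx^2/6},\qquad\text{and hence}\qquad\mathbb E\,e^{m(U-\mathbb EU)^2/12}\le3.\tag{3.1}$$

### 3.2 Score-Based Sampling and the PAC-Bayesian Framework

**Definition 3.1.** A *sampler* consists of a Lipschitz function $\psi:[0,1]^2\to(0,\infty)$ and an exponent $\theta\in[0,1]$. Put
$$\psi_e(w)=\psi\big(\ell_e(w),\|g_e(w)\|\big),\qquad p_e(w)=\frac{\psi_e(w)}{\operatorname{avg}_E\psi_e(w)}.$$
SGD starts from a fixed $w_0\in\mathcal W$. For $t=0,\dots,T-1$, it draws $e_t=e$ with probability $p_e(w_t)/|E|$ and sets
$$w_{t+1}=\Pi\big(w_t-\eta\,p_{e_t}(w_t)^{-\theta}g_{e_t}(w_t)\big).\tag{3.2}$$

Thus $\theta=1$ is unbiased importance sampling, and $\theta=0$ applies no correction.

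**Definition 3.2.** A sampler has

- *type I* if $\theta=1$, or if $\psi$ is a nondecreasing function of the loss alone;
- *type II* if $\theta<1$ and $\psi$ is a function of the loss alone that fails to be nondecreasing;
- *type III* if $\theta<1$ and $\psi$ depends on its second argument.

Every sampler has exactly one type.

Let $\mathrm Q$ be the law of $(e_0,\dots,e_{T-1})$ given $S$. By the chain rule,
$$\mathrm{KL}(\mathrm Q\|\mathrm P)=\sum_t\mathbb E\operatorname{avg}_E\big[p_e(w_t)\log p_e(w_t)\big].$$
This is of order $T$ whenever the variance of the scores across pairs stays bounded below.

### 3.3 Holdout Covers

Write a randomized algorithm as $A(S;\zeta)$, where the seed $\zeta$ is independent of $S$. The following notion will replace stability.

**Definition 3.3.** Let $D$ be a uniform $m$-subset of $[n]$, independent of $(S,\zeta)$. An *$(m,k,r)$-holdout cover* of $A$ is a finite nonempty list $\mathcal L\subseteq\mathcal W$, determined by $\zeta$, $D$ and $(z_i)_{i\notin D}$, such that for every $S$,
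$$\mathbb E_{\zeta,D}\log|\mathcal L|\le k,\qquad\mathbb E_{\zeta,D}\operatorname{dist}\big(A(S;\zeta),\mathcal L\big)^2\le r^2.$$

## 4 Main Results

Positive constants $c,C,C_0$ and the notation $\lesssim$, $\asymp$ depend only on the sampler. The notation $\widetilde O$, $\widetilde\Theta$ also hides powers of $\log n$. We begin with a general lemma.

**Lemma 4.1 (Generalization from holdout covers).** Suppose that $A$ has $(m_j,k_j,r_j)$-holdout covers for $j=0,\dots,J$, where $m_j\ge2$ and $r_j$ are nonincreasing and $k_j$ is nondecreasing. Put $r_{-1}=1$. With probability at least $1-\delta$ over $S$,
$$\mathbb E_\zeta|G(A(S;\zeta))|\lesssim r_J+\sum_{j=0}^Jr_{j-1}\sqrt{\frac{k_j+\log(3(J+1)/\delta)}{m_j}}.$$

### 4.1 Holdout Covers and Generalization of SGD

**Lemma 4.2 (Holdout covers of pairwise SGD).** Let $T\ge n$, $\tau\ge1$, $2\le m\le n/2$ and $1\le k\le n$. The output $w_T$ of (3.2) has an $(m,Ck\log n,Cr)$-holdout cover in each of the following cases.

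1. The sampler has type I, and $r=\tau\sqrt m/n+\eta\sqrt T$.
2. The score depends on the loss alone, $k\ge C_0\tau$, and $r=\tau\sqrt{m+k}/n+\eta\sqrt T$.
3. The sampler is arbitrary, and $r=\tau/\sqrt k$.
4. The sampler is arbitrary, Assumption 2 holds, $k\ge C_0(1+\alpha)\tau$, and $r=\tau\sqrt{m+k}/n$.

**Theorem 4.3 (Upper bounds).** Let $T\ge n$, $\tau\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$,
$$\mathbb E_{\mathrm Q}|G(w_T)|\lesssim\varepsilon\,\log n\,\sqrt{\log(n/\delta)},$$
where

1. $\varepsilon=n^{-1/2}+\tau/n+\eta\sqrt T$ for type I;
2. $\varepsilon=\sqrt{\tau/n}+\tau^{3/2}/n+\eta\sqrt T$ for type II;
3. $\varepsilon=\tau/\sqrt n$ for every sampler;
4. $\varepsilon=\sqrt{1+\alpha}\,\big(\sqrt{\tau/n}+\tau^{3/2}/n\big)$ for every sampler, under Assumption 2.

**Remark 4.4.** Consider the two tunings of Zhou et al. (2025a). With $T=n^2$ and $\eta=T^{-3/4}$, part 1 gives $\widetilde O(n^{-1/2})$ for importance sampling and for hard-pair sampling, as for uniform sampling. With $T=n$ and $\eta=T^{-1/2}$, part 4 gives $\widetilde O(n^{-1/4})$ for every sampler on smooth losses. Both conclusions allow $\mathrm{KL}(\mathrm Q\|\mathrm P)\asymp T$.

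### 4.2 Lower Bounds and the Trichotomy

Fix a sampler. Let $\mathcal G(n,\eta,T)$ be the supremum of $\mathbb E|G(w_T)|$ over all learning problems that satisfy Assumption 1, in any dimension.

**Theorem 4.5 (Lower bounds).** Let $n$ be sufficiently large, depending on the sampler. Put $L=\log n$, and let $T\ge nL^6$ and $\tau\ge1$.

1. For every sampler, $\mathcal G\gtrsim\min\{1,\,n^{-1/2}+\tau/n\}$.
2. For every type II sampler, $\mathcal G\gtrsim L^{-1}\min\{1,\sqrt{\tau/n}\}$.
3. For every type II sampler, if $T\ge n^2$ and $\tau\ge\sqrt nL^{16}$, then $\mathcal G\gtrsim\min\{1,\,\tau^{3/2}/(nL^{17/2})\}$.
4. For every type III sampler, $\mathcal G\gtrsim\min\{1,\,\tau/(\sqrt nL)\}$.

**Theorem 4.6 (Trichotomy).** For every sampler, all sufficiently large $n$, all $T\ge n^2$ and all $\tau\ge1$,
$$\mathcal G(n,\eta,T)=\widetilde\Theta\big(\min\{1,\varepsilon\}\big),\qquad
\varepsilon=\begin{cases}n^{-1/2}+\tau/n&\text{for type I},\\ \sqrt{\tau/n}+\tau^{3/2}/n&\text{for type II},\\ \tau/\sqrt n&\text{for type III}.\end{cases}$$

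**Remark 4.7.** There are no intermediate rates. A biased score that decreases on one short interval of losses has the same exponents as one that decreases everywhere.

Parts 1, 2 and 4 of Theorem 4.5 use pointwise losses, so the trichotomy also holds for ordinary SGD when $\tau\le\sqrt n$. Part 2 uses affine losses. Hence Theorem 4.3(4) is tight in $n$ and $\tau$ for type II samplers in that range, once $T\ge nL^6$.

## Conclusions

The worst-case generalization of a score-based sampler depends on three things: whether its bias is corrected, whether it uses the gradient norm, and whether it is monotone in the loss. The strength of its preferences affects only the constants.

These results concern the generalization gap, and leave aside the optimization and robustness benefits of a sampler. The lower bounds allow the dimension and the diameter of $\mathcal W$ to grow with $n$. We have not treated discontinuous scores, samplers with memory, or minimax problems. We also leave open whether a pointwise loss can attain the term $\tau^{3/2}/n$, since our construction uses the fact that both orders of each pair are available.

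## Appendix A: Proofs of the Upper Bounds

### Proof of Lemma 4.1

Couple the holdout sets so that $D_j$ is a uniform subset of $D_{j-1}$. Let $w=A(S;\zeta)$, let $u_j$ be a point of $\mathcal L_j$ nearest to $w$, and put
$$\Gamma_j(v)=R(v)-\operatorname{avg}_{E(D_j)}\ell_e(v).$$
Given $S,\zeta,D_0,\dots,D_{j-1}$, the mean of $\Gamma_j(u_{j-1})$ is $\Gamma_{j-1}(u_{j-1})$. Given $S$ and $\zeta$, the mean of $\Gamma_J(w)$ is $G(w)$. Therefore
$$G(w)=\mathbb E_{D_0,\dots,D_J}\Big[\Gamma_0(u_0)+\sum_{j=1}^J\big(\Gamma_j(u_j)-\Gamma_j(u_{j-1})\big)+\Gamma_J(w)-\Gamma_J(u_J)\Big].\tag{A.1}$$
The last difference is at most $2\|w-u_J\|$ in absolute value.

For $j\ge1$ and $(v,v')\in\mathcal L_j\times\mathcal L_{j-1}$, put
$$X_j(v,v')=\frac{\Gamma_j(v)-\Gamma_j(v')}{\|v-v'\|},$$
with $0/0=0$. For $v\in\mathcal L_0$, put $X_0(v)=\Gamma_0(v)$. Let $Y_j$ be the average of $\exp(m_jX_j^2/12)$ over these arguments.

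Since $D_j\subseteq D_{j-1}$, neither list depends on the examples in $D_j$. Thus (3.1) gives $\mathbb EY_j\le3$. By Markov's inequality, with probability at least $1-\delta$ we have $\mathbb E[Y_j\mid S]\le3(J+1)/\delta$ for all $j$. For such $S$, Jensen's inequality gives
$$\frac{m_j}{12}\,\mathbb E\big[X_j(u_j,u_{j-1})^2\mid S\big]\le\mathbb E\big[\log(|\mathcal L_j||\mathcal L_{j-1}|Y_j)\mid S\big]\le2k_j+\log\frac{3(J+1)}\delta.$$
The same bound holds for $X_0(u_0)$. Also $\mathbb E[\|u_j-u_{j-1}\|^2\mid S]\le4r_{j-1}^2$. Taking absolute values in (A.1) and applying Cauchy–Schwarz to each term completes the proof. ∎

### Proof of Lemma 4.2

Fix $S$ and let $F=E([n]\setminus D)$. Put
$$Z_F(v)=\operatorname{avg}_F\psi_e(v),\qquad U_F(v)=\operatorname{avg}_F\big[\psi_e(v)^{1-\theta}g_e(v)\big],\qquad V_F=Z_F^{\theta-1}U_F.$$
The stochastic gradient in (3.2) has conditional mean $V_E(w_t)$.

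**Step 1: the effect of deletion.** Consider vectors of norm at most $1$ indexed by $E$. Delete the elements of $D$ one at a time, in random order. The averages over the remaining pairs form a martingale. Each deletion removes at most a fraction $4/n$ of the remaining pairs, so the increments have norm at most $8/n$.

Apply this to $Z_F$ and $U_F$. Since $w_t$ is independent of $D$ and $\psi$ is bounded above and below,
$$\mathbb E\|V_F(w_t)-V_E(w_t)\|^2\le Cm/n^2.\tag{A.2}$$

We will construct a sequence $u_t$ with $u_0=w_0$ such that $\Delta_t=w_t-u_t$ satisfies, for a deterministic $\gamma$,
$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\eta\|V_F(w_t)-V_E(w_t)\|\,\|\Delta_t\|+\gamma.\tag{A.3}$$
Here $\mathbb E_t$ conditions on $D$ and the past. Let $\bar r^2=\max_t\mathbb E\|\Delta_t\|^2$. Summing (A.3) and using (A.2) gives $\bar r^2\le C\tau\sqrt m\,\bar r/n+T\gamma$. Hence
$$\bar r\le C\tau\sqrt m/n+\sqrt{T\gamma}.\tag{A.4}$$

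**Step 2: type I.** Write $\omega_e=\psi_e^{1-\theta}$. By convexity and the definition of type I,
$$\big\langle\omega_e(w)g_e(w)-\omega_e(u)g_e(u),\,w-u\big\rangle\ge\big(\omega_e(w)-\omega_e(u)\big)\big(\ell_e(w)-\ell_e(u)\big)\ge0.$$
Thus $U_F$ is monotone.

Let $K=(\min\psi)^{\theta-1}$. Define $v_0=w_0$ and $v_{s+1}=\Pi(v_s-K\eta U_F(v_s))$. This sequence uses no example in $D$. Let $u_t$ move along it, advancing one place at iteration $t$ with probability $Z_F(w_t)^{\theta-1}/K$ and otherwise staying put.

The conditional mean of the gradient used by $u_t$ is then $Z_F(w_t)^{\theta-1}U_F(u_t)$. Nonexpansiveness of $\Pi$ and monotonicity of $U_F$ give (A.3) with $\gamma=C\eta^2$.

Let $\mathcal L$ consist of the points $v_s$ for which $s\le T$ is a multiple of $\lceil T/n\rceil$. It has at most $n+1$ elements, and one of them is within $C\tau/n$ of $u_T$. Together with (A.4), this proves part 1.

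**Step 3: a run with advice.** We implement sampling by shared rejection sampling (see Holenstein, 2007). For each iteration, $\zeta$ contains i.i.d. proposals $(e,x)$, uniform on $E\times[0,\max\psi]$.

- The true run takes the first proposal with $x\le\psi_e(w_t)$. Call its stochastic gradient $h_t$.
- The second run takes the first proposal with $e\in F$ and $x\le\psi_e(u_t)$. It forms $h_t'=(\psi_e(u_t)/Z_F(u_t))^{-\theta}g_e(u_t)$, so that $\mathbb E_th_t'=V_F(u_t)$.

The seed also supplies independent Bernoulli variables $\xi_t$ with mean $p=k/T$. Set
$$u_{t+1}=\Pi\big(u_t-\eta h_t'+\xi_ts_tg_{f_t}(u_t)\big),$$
where the *advice* $(f_t,s_t)$ lies in $F\times(n^{-1}\mathbb Z\cap[-1,1])$. Let $\mathcal L$ be the set of endpoints $u_T$ over all advice sequences. It uses no example in $D$. Advice matters only when $\xi_t=1$, so $\mathbb E\log|\mathcal L|\le Ck\log n$.

It remains to choose good advice. Drop the index $t$, and put
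$$a_e=\langle g_e(u),\Delta\rangle,\qquad b_e=\langle g_e(w)-g_e(u),\Delta\rangle,\qquad x_e=\max\{a_e,-1\}.$$
Convexity and boundedness of the loss give
$$a_e\le x_e\le\ell_e(w)-\ell_e(u)\le a_e+b_e,\qquad|x_e|\le1.\tag{A.5}$$
Define
$$X=\max_{e\in F}|x_e|,\qquad B=\operatorname{avg}_Fb_e,\qquad Y=\operatorname{avg}_F|\psi_e(w)-\psi_e(u)|.$$
Choose $f$ with $|x_f|=X$, and let $s$ be $x_f$ rounded towards zero to the grid. Then $sa_f\ge s^2\ge X^2/2-n^{-2}$.

Expand $\|\Delta-\eta(h-h')-\xi sg_f(u)\|^2$, and use $\|y+y'\|^2\le3\|y\|^2+\frac32\|y'\|^2$ on the quadratic term. This gives
$$\|\Delta_{t+1}\|^2\le\|\Delta\|^2-2\eta\langle h-h',\Delta\rangle+3\eta^2\|h-h'\|^2-\tfrac12\xi s^2.$$
So (A.3) holds for any $\gamma\ge p/n^2+\mathcal E$, where
$$\mathcal E=-2\eta\langle V_F(w)-V_F(u),\Delta\rangle+3\eta^2\mathbb E_t\|h-h'\|^2-pX^2/4.$$

**Step 4: the advice cancels the expansion.** Let $\pi_e=(\psi_e/Z_F)^{1-\theta}\ge c$. The pair $e$ contributes the following to the average $\langle V_F(w)-V_F(u),\Delta\rangle$:
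$$\pi_e(w)(a_e+b_e-x_e)+\pi_e(u)(x_e-a_e)+\big(\pi_e(w)-\pi_e(u)\big)x_e.$$
By (A.5), the factors $a_e+b_e-x_e$ and $x_e-a_e$ are nonnegative, and they sum to $b_e$. Also $\operatorname{avg}_F|\pi_e(w)-\pi_e(u)|\le CY$. Hence
$$\langle V_F(w)-V_F(u),\Delta\rangle\ge cB-CXY.\tag{A.6}$$

For part 3, use $Y\le C$ to get
$$\mathcal E\le C\eta X+C\eta^2-pX^2/4\le C\eta^2/p.$$
Then (A.4) gives $\bar r\lesssim\tau\sqrt m/n+\sqrt k/n+\tau/\sqrt k\lesssim\tau/\sqrt k$.

For parts 2 and 4, put $\lambda=1$ and $\lambda=1+\alpha$ respectively. By (A.5),
$$|\ell_e(w)-\ell_e(u)|\le X+\min\{b_e,2\}\le X+\sqrt{2b_e}.$$
Under Assumption 2, cocoercivity gives $\|g_e(w)-g_e(u)\|^2\le\alpha b_e$. In both cases, therefore, $Y\le C(X+\sqrt{\lambda B})$.

Substitute this in (A.6) and apply Young's inequality. The first term of $\mathcal E$ is then at most $-c\eta B+C\lambda\eta X^2$. The hypothesis on $k$ says that $p\ge C_0\lambda\eta$. For large enough $C_0$,
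$$\mathcal E\le-c\eta B-pX^2/8+3\eta^2\mathbb E_t\|h-h'\|^2.\tag{A.7}$$
In particular $\mathcal E\le C\eta^2$, and (A.4) proves part 2.

For part 4, consider the first proposal that at least one run accepts. The probability that only one accepts it is at most $C(m/n+Y)$. If both accept the pair $e$, then
$$\|h-h'\|\lesssim|\psi_e(w)-\psi_e(u)|+|Z_E(w)-Z_F(u)|+\|g_e(w)-g_e(u)\|.$$
Each $e$ is accepted by both with probability at most $C/|F|$, and $|Z_E(w)-Z_F(u)|\le Cm/n+Y$. Since $h$ and $h'$ are bounded,
$$\mathbb E_t\|h-h'\|^2\lesssim m/n+X+\sqrt{\lambda B}.$$
Young's inequality in (A.7) now gives
$$\mathcal E\lesssim\eta^2m/n+\eta^4/p+\lambda\eta^3\lesssim\eta^2(m/n+p).$$
Since $T\ge n$ and $\tau\ge1$, (A.4) yields $\bar r\lesssim\tau\sqrt{m+k}/n$. ∎

### Proof of Theorem 4.3

For part 1, take $k=2$. For parts 2 and 4, take $k=\lceil C_0\lambda\tau\rceil+1$, with $\lambda$ as above. We may assume $k\le n/2$, since otherwise the claim follows from $|G|\le1$.

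Let $m_j=\lfloor n/2^{j+1}\rfloor$, and let $J$ be the last index with $m_J\ge k$. Then $m_J\le2k$. Lemma 4.2 gives covers with $k_j=Ck\log n$ and $r_j=C(\tau\sqrt{m_j}/n+\eta\sqrt T)$, where the last term is absent in part 4. Lemma 4.1 bounds the gap by a constant times
$$\sqrt{\log(n/\delta)}\,\Big(\sqrt{k/n}+(J+1)\big(\tau\sqrt k/n+\eta\sqrt T\big)\Big),$$
again without $\eta\sqrt T$ in part 4. This proves parts 1, 2 and 4.

For part 3, take $m_j=\lfloor n/2\rfloor$, $k_j=C2^j\log n$ and $r_j=C\tau2^{-j/2}$ for $j\le\lfloor\log_2n\rfloor$. Every term in Lemma 4.1 is then at most $C\tau\sqrt{\log(n/\delta)/n}$. ∎

## Appendix B: Proofs of the Lower Bounds

All runs start at $0$. We say that iteration $t$ happens at *time* $\eta t$. Every time interval used below is much longer than $\eta$, and we round its endpoints to iterations.

At each iteration, every pair is drawn with conditional probability $\asymp n^{-2}$, and its gradient is multiplied by a factor $\asymp1$. The number of visits to a set of pairs is therefore stochastically bounded above and below by binomial variables, so Chernoff bounds apply.

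### A Drift Lemma

When $\mathcal W$ is a box, a coordinate with range $[x_-,x_+]$ evolves as
$$x_{t+1}=\Pi_{[x_-,x_+]}(x_t+\eta v_t+\epsilon_t).$$
Here the *drift* $v_t$ is determined by the past, and the $\epsilon_t$ are martingale differences given $S$. We say the coordinate has *noise level* $\nu$ if every step $\eta v_t+\epsilon_t$, and every sum of consecutive $\epsilon_t$, is at most $\nu$ in absolute value.

Freedman's (1975) inequality states that if $|\epsilon_t|\le b$ and the conditional variances are at most $\sigma^2$, then
$$\Pr\Big(\max_{t\le T}\Big|\sum_{t'<t}\epsilon_{t'}\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2T\sigma^2+2bx/3}\Big).$$
Suppose the steps are at most $C\eta$ and have conditional second moments at most $C\eta^2p$, where $pT\ge L$. Then with probability at least $1-n^{-3}$, the coordinate has noise level
$$\nu=C\tau\sqrt{pL/T}.\tag{B.1}$$

**Lemma B.1.** Let a coordinate $x(s)$, indexed by time, have noise level $\nu$. Let $x(s_0)\ge A$ and $0<\kappa\le1/\eta$.

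1. Suppose that during $[s_0,s_1]$ the drift is at least $v\ge0$ whenever $x\ge A-2\nu$. Then $x(s)\ge\min\{x_+,A+v(s-s_0)\}-2\nu$ on $[s_0,s_1]$.
2. Suppose $A\ge4\nu$, and that after $s_0$ the drift is at least $\kappa x$ whenever $x\ge A/2$. Then $x$ stays positive after $s_0$, and $x(s)\ge x_+-2\nu$ for all $s\ge s_0+C\kappa^{-1}\log(2x_+/A)$.
3. Suppose $x(0)=0$, $x_-=-x_+$, and the drift is at most $\kappa|x|+v$ in absolute value. Then $|x(s)|\le(vs+\nu)e^{\kappa s}$ as long as the right side is below $x_+$.

*Proof.* For part 1, use induction on the iteration $t$. We may assume $x_t<x_+$. Let $t'$ be the iteration after the last visit to $x_+$ since time $s_0$. If there was no such visit, let $t'$ be the iteration at time $s_0$. Then $x_{t'}\ge x_+-\nu$ in the first case, and $x_{t'}\ge A$ in the second. Between $t'$ and $t$ the projection never lowers $x$, and the drift is at least $v$ by induction. Hence $x_t\ge x_{t'}+v\eta(t-t')-\nu$.

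For part 2, apply part 1 with $v=\kappa A/2$. From time $s_0+3/\kappa$ on, $x\ge\min\{x_+,5A/2\}-2\nu$. Either we are done, or $x\ge2A$ and we repeat with $2A$.

Part 3 is the discrete Gronwall inequality, since the projection does not act. ∎

### Proof of Theorem 4.5(1)

A loss equal to a fair bit $z$, independent of $w$, gives $\mathbb E|G|\gtrsim n^{-1/2}$.

For the other term we use a standard example. Let $z$ be uniform on $[2n]$, let $\mathcal W=[0,1]^{2n}$, and let $\ell=1-w_z$. With probability $1-o(1)$, every training example is the first member of at least $cT/n$ sampled pairs. Coordinates outside the sample stay at zero. Therefore
$$G(w_T)\ge\frac1{2n}\sum_i(w_T)_{z_i}\gtrsim\min\{1,\tau/n\}.\qquad∎$$

### Type II Samplers

The function $\omega=\psi^{1-\theta}$ is Lipschitz and fails to be nondecreasing. So it has a negative derivative at some $\ell_0\in(0,1)$. Hence there is $y_0>0$, with $\ell_0\pm y_0\in[0,1]$, such that the odd function $\chi(y)=\omega(\ell_0-y)-\omega(\ell_0+y)$ satisfies
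$$cy\le\chi(y)\le Cy\qquad(0\le y\le y_0).\tag{B.2}$$
Thus two competing losses $\ell_0\pm y$ push $y$ away from zero.

For $a\in(0,1]$, the loss $\ell(aw)$ on $\mathcal W/a$ reproduces the run on $\ell$ with step size $a^2\eta$, because the scores depend only on loss values. So $\mathcal G$ is nondecreasing in $\eta$, and we may decrease $\tau$ when convenient.

**Proof of Theorem 4.5(2).** By part 1 and the preceding remark, assume $L^2\le\tau\le n$. Put $H=\lfloor\tau/L^2\rfloor$. Let $z=(j,\sigma)$ be uniform on $[H]\times\{\pm1\}$, and take
$$\mathcal W=[-y_0,y_0]^H,\qquad\ell(y;z,\tilde z)=\ell_0-\sigma y_j.$$
Let $n_j^\pm$ count the examples equal to $(j,\pm1)$, and put $b_j=(n_j^+-n_j^-)/n$. Then $G(y)=\sum_jb_jy_j$.

With probability $1-O(1/n)$, all $n_j^\pm\asymp n/H$, and every coordinate has noise level
$$\nu\lesssim L^{5/2}\sqrt{H/T}=o\big(\sqrt{H/n}\big).$$
This is (B.1) with $p=1/H$. The drift of $y_j$ is
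$$Z_E^{\theta-1}\Big(b_j\,\omega(\ell_0-y_j)+\frac{n_j^-}n\chi(y_j)\Big).$$

Suppose $b_j\ge1/(10\sqrt{nH})$. The drift is then at least $c/\sqrt{nH}$ when $y_j\ge-2\nu$, and at least $cy_j/H$ when $y_j\ge0$. Lemma B.1(1) gives $y_j\gtrsim\sqrt{H/n}$ at time $H$. Lemma B.1(2) then gives $y_j\ge y_0/2$ from time $CHL<\tau$ on. Negative $b_j$ are symmetric.

Bounding the remaining coordinates by $|y_j|\le y_0$, we obtain
$$G\ge\frac{y_0}2\sum_j|b_j|-\frac{3y_0}{20}\sqrt{H/n}.$$
The variable $nb_j$ has second moment $n/H$ and fourth moment at most $4(n/H)^2$. By Hölder's inequality, $\mathbb E|b_j|\ge1/(2\sqrt{nH})$. Hence $\mathbb EG\ge\frac{y_0}{10}\sqrt{H/n}-O(1/n)$. ∎

**Proof of Theorem 4.5(3).** The run will write the sample into the iterate, compute a faint hash of it, and amplify the hash using (B.2). The hash separates the true sample from all similar ones. This lets the run move far in a direction that only fresh examples penalize.

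*Parameters.* Assume $\tau^{3/2}\le nL^{17/2}$. Let $\mu>0$ be a small constant, and put
$$H=\Big\lfloor\frac\tau{L^2}\Big\rfloor,\qquad k=\Big\lfloor\frac H{L^{10}}\Big\rfloor,\qquad m=\Big\lfloor\frac k{10L}\Big\rfloor,$$
$$\beta=\frac Hn,\qquad\rho=\beta\sqrt m,\qquad f=\frac{L^4}{n\sqrt H},\qquad b=\frac{\mu\beta m}{2n}=\frac{\mu\rho^2}{2H}.$$
Then $\rho\asymp\tau^{3/2}/(nL^{17/2})$, $\rho\le1$, $m\gtrsim\sqrt nL^3$ and $f^2k\le(nL)^{-2}$.

Let $N=n^3$, and let $\mathcal C$ be the family of $n$-subsets of $[N]$. For each $I\in\mathcal C$, at most $2n^{4m}<2^k$ sets $J$ have $|J\setminus I|\le m$. Greedy colouring therefore gives hashes $\sigma_J\in\{\pm1\}^k$ with
$$\sigma_I\ne\sigma_J\quad\text{whenever}\quad0<|J\setminus I|\le m.\tag{B.3}$$

*The problem.* Take
$$w=(u,y,q)\in\mathcal W=[0,\beta]^N\times[-y_0,y_0]^k\times[0,\rho]^{\mathcal C},\qquad M_J(u)=\frac\mu n\sum_{i\in J}(\beta-u_i).$$
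An example $z=(i,a)$ is uniform on $[N]\times\mathbb Z_{5H}$. We call $i$ its identity.

The residue $a+\tilde a$ determines the role of the pair $(z,\tilde z)$. One residue is assigned to each of $k$ amplifiers, and $H$ residues to each of the other four roles below. The remaining residues have loss zero.

- *Amplifier $j$:* $\ \ell_0+\operatorname{sgn}(i-\tilde i)\,y_j$.
- *Write:* $\ 1-u_i$.
- *Seed:* $\ \frac12+\max_J\{-M_J(u)-f\langle\sigma_J,y\rangle\}$.
- *Test:* $\ \max_{J\not\ni i}q_J$.
- *Push:* $\ \max\{0,\max_JP_J(w)\}$, where
$$P_J(w)=b\Big(1-\frac{q_J}{2\rho}-\frac2{y_0}\sum_{j=1}^k(y_0-\sigma_{J,j}y_j)\Big)-M_J(u).$$

Each loss is a maximum of affine functions. The seed and push losses have slopes $o(1)$, and their values on $\mathcal W$ are $\frac12+o(1)$ and $o(1)$ respectively. So Assumption 1 holds for large $n$.

With probability $1-o(1)$, the training identities are distinct and form a set $I\in\mathcal C$, and each value of $a$ occurs $\asymp n/H$ times. Every example then has $\asymp n/H$ partners for each residue.

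Apply (B.1) with $p=1/n$ and $p=1/H$, using $T\ge n^2$. With probability $1-o(1)$, the coordinates $u_i$ for $i\in I$ and the coordinates $y_j$ have noise levels
$$\nu_u\lesssim\frac{\beta L^{5/2}}{\sqrt n},\qquad\nu_y\lesssim\frac{\sqrt HL^{5/2}}n=o(fH/L).$$
We work on these events.

*Writing the sample.* For $i\notin I$, nothing raises $u_i$, so it stays zero. For $i\in I$, write pairs contribute at least $c/n$ to the drift, while seed and push pairs contribute at least $-C\mu/n$. For small $\mu$, Lemma B.1(1) gives
$$u_i\gtrsim\beta/L\ \text{ from time }H/L\text{ on},\qquad u_i\ge\beta-2\nu_u\ \text{ from time }CH\text{ on}.\tag{B.4}$$

*Amplifying the hash.* Put $x_j=\sigma_{I,j}y_j$. The two orders of an amplifier pair have opposite signs. Their total contribution to the drift of $x_j$ is therefore exactly $\chi(x_j)$ times a factor $\asymp1/H$.

Push pairs act only if some $P_J\ge0$, which forces $|x_j|\ge y_0/2$ for all $j$. Their contribution is at most $Cb\le C\mu/H$ in absolute value. For small $\mu$, amplifier and push pairs together thus contribute at most $C|x_j|/H$ in absolute value, and at least $cx_j/H$ when $x_j\ge0$. Seed pairs contribute at most $Cf$ in absolute value.

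Let $K\ge1$ be a constant. By Lemma B.1(3), $|x_j|\le CfH/L$ up to time $H/L$, and $|x_j|\le C_KfH$ up to time $KH$. During $[H/L,KH]$, for every $J\ne I$, (B.4) gives
$$M_J-M_I\ge\frac{c\mu H}{n^2L},\qquad\text{whereas}\qquad f|\langle\sigma_J-\sigma_I,y\rangle|\le2C_Kf^2kH\le\frac{2C_KH}{n^2L^2}.$$
So $I$ is the unique maximizer in the seed loss during this period, and seed pairs contribute at least $cf$ to the drift of $x_j$.

Apply Lemma B.1(1) with $A=-CfH/L$. It shows that $x_j\ge-o(1)$ up to time $KH$, and that $x_j(KH)\ge c_1KfH$, where $c_1$ does not depend on $K$.

Choose $K$ so large that $cx/H-Cf\ge cx/(2H)$ for all $x\ge c_1KfH/2$. Lemma B.1(2) then applies, whichever piece of the seed loss is active. We conclude that
$$x_j\ge-o(1)\ \text{ at all times},\qquad x_j\ge y_0-2\nu_y\ \text{ from time }CHL\text{ on}.\tag{B.5}$$

*Moving in the bad direction.* We claim that $P_J<0$ at all times for every $J\ne I$. If $|J\setminus I|>m$, then $M_J>\mu\beta m/n=2b$, which proves the claim. Otherwise, (B.3) gives a $j$ with $\sigma_{J,j}=-\sigma_{I,j}$. By (B.5), $y_0-\sigma_{J,j}y_j>y_0/2$, which again proves it. Hence $q_J$ stays zero for all $J\ne I$.

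From time $\tau/2$ on, (B.4) and (B.5) give
$$P_I\ge b\big(\tfrac12-4k\nu_y/y_0\big)-2\mu\nu_u>0,$$
because $k\nu_y\lesssim\rho/L^2$ and $\mu\nu_u/b\lesssim\sqrt nL^{5/2}/m=o(1)$.

Each push step now raises $q_I$ by at least $c\eta b/\rho$, until it reaches $\rho$. No training pair lowers $q_I$. With probability $1-o(1)$, the second half of the run contains at least $cT$ push steps. Since $c\tau b/\rho\gtrsim\rho L^2$, the final iterate has $q_I=\rho$.

*The gap.* Training test pairs have loss zero. A fresh pair is a test pair with $i\notin I$ with probability $\frac15(1-n^{-2})$, and its loss is then $\rho$.

For the other roles, amplifier losses average to $\ell_0$ over the two orders of a pair, and write losses are within $\beta$ of $1$. Seed and push losses depend on the pair only through its role. By (3.1), with probability $1-o(1)$ the frequencies of the roles, counting all amplifiers as one, are within $C\sqrt{L/n}$ of their probabilities. Therefore
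$$G(w_T)\ge\tfrac15(1-n^{-2})\rho-\beta-C\sqrt{L/n}\ge\rho/6$$
with probability $1-o(1)$. ∎

### Type III Samplers

**Proof of Theorem 4.5(4).** Here the loss uses its gradient norm to set the speed of each coordinate. The speeds spell out a codeword for the sample.

*The code.* By continuity, there are $\ell_0,r_+,r_-\in(0,1)$ such that the values $\psi_\pm=\psi(\ell_0,r_\pm)$ differ. Put $\omega_\pm=\psi_\pm^{1-\theta}$. Keep $N$ and $\mathcal C$ as above, and now let $m=\lfloor n/(10L)\rfloor$.

For each $J\in\mathcal C$ we choose a subset $J^+\subset J$ of size $\lfloor n/2\rfloor$. Let $x_J\in\mathbb R^N$ equal $\omega_+$ on $J^+$, $\omega_-$ on $J\setminus J^+$, and zero elsewhere.

Make the choices greedily, so that any two of these vectors differ in more than $m$ coordinates. At each stage, at most $2n^{4m}$ earlier vectors can cause a conflict, and each excludes at most $2(2n)^m$ choices. A valid choice remains because $4(2n^5)^m<\binom n{\lfloor n/2\rfloor}$.

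All $x_J$ have the same norm, which is $\asymp\sqrt n$. So the unit vectors $\hat x_J=x_J/\|x_J\|$ satisfy
$$\langle\hat x_I,\hat x_J\rangle\le1-4\gamma\quad(I\ne J),\qquad\text{where }\gamma=c/L.\tag{B.6}$$

*The problem.* For a small constant $\epsilon_0$, put
$$\epsilon=\epsilon_0\min\Big\{1,\frac{\sqrt nL}\tau\Big\},\qquad\mu=\frac\epsilon{nT},\qquad Z_0=\frac{\lfloor n/2\rfloor\psi_++\lceil n/2\rceil\psi_-}n,$$
$$A=\frac{\tau\epsilon Z_0^{\theta-1}\|x_J\|}n\asymp\frac{\epsilon\tau}{\sqrt n}.$$
Let $b_{J,i}=\sqrt{r_+^2-\epsilon^2}$ for $i\in J^+$, and $b_{J,i}=\sqrt{r_-^2-\epsilon^2}$ otherwise. An example $i$ is uniform on $[N]$. For $w=(u,v)\in\mathbb R^N\times\mathbb R$, define the pointwise loss
$$\ell(w;i)=\ell_0-\epsilon u_i+\max_J\Big\{\mu\sum_{l\in J}u_l+b_{J,i}v\Big\}+\epsilon_0\max_{J\not\ni i}\big[\langle\hat x_J,u\rangle-(1-2\gamma)A\big]_+.\tag{B.7}$$
Let $\mathcal W$ be the part of the box $[0,n^{-1/4}]^{N+1}$ on which $\langle\hat x_J,u\rangle\le(1+\gamma)A$ for all $J$.

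The Lipschitz constant of (B.7) is at most $\max r_\pm+2\epsilon_0+o(1)$. On $\mathcal W$, its values are within $o(1)+3\epsilon_0\gamma A$ of $\ell_0$, and $\gamma A\le C\epsilon_0$. So Assumption 1 holds for small $\epsilon_0$.

*An auxiliary run.* With probability $1-o(1)$, the training examples are distinct and form a set $I\in\mathcal C$. First run SGD without the last term of (B.7), projecting onto the box. Then $v$ stays zero, and so does $u_i$ for $i\notin I$.

With probability $1-o(1)$, each $i\in I$ is drawn within the first $CnL$ iterations, and at most $CT/n$ times in total. Hence $u_i\lesssim\epsilon\tau/n\le L/\sqrt n$, and the upper faces of the box are never reached.

Each draw of $i$ raises $u_i$ by at least $c\eta\epsilon$. Over the whole run, the $\mu$-term lowers $u_i$ by at most $C\mu\tau=C\eta\epsilon/n$. So after $CnL$ iterations, $u_i>0$ for all $i\in I$. From then on, $I$ is the unique maximizer in the first maximum of (B.7).

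Example $i$ then has loss $\ell_0+O(n^{-1/4})$. Its gradient norm is $r_\pm+O(\mu\sqrt n)$, with the plus sign exactly when $i\in I^+$. As $\psi$ is Lipschitz, the increment of $u$ caused by the term $-\epsilon u_i$ has conditional mean
$$\frac AT\big(\hat x_I+O(n^{-1/4})\big),$$
where the error is measured in Euclidean norm.

During the first $CnL$ iterations, this conditional mean has norm $O(A/T)$. The total effect of the $\mu$-term also has norm $O(A/T)$. The martingale part has second moment at most $C\eta^2\epsilon^2T\lesssim A^2n/T\le A^2L^{-6}$. By Doob's maximal inequality, with probability $1-o(1)$,
$$\max_{t\le T}\Big\|u_t-\frac tTA\hat x_I\Big\|\lesssim A\big(n^{-1/4}+nL/T+L^{-2}\big)=o(\gamma A).\tag{B.8}$$

*The true run.* By (B.6) and (B.8), the auxiliary run stays in $\mathcal W$ and satisfies $\langle\hat x_J,u_t\rangle\le(1-3\gamma)A$ for all $J\ne I$. For training examples, the last term of (B.7) therefore vanishes in a neighbourhood of every iterate. Choosing subgradients term by term, we see that the true run equals the auxiliary run.

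At the end, $\langle\hat x_I,u_T\rangle\ge(1-\gamma)A$. So the last term of (B.7) is at least $\epsilon_0\gamma A$ for every $i\notin I$. The first maximum does not depend on $i$ when $v=0$, and the term $-\epsilon u_i$ only increases the gap. With probability $1-o(1)$, therefore,
$$G(w_T)\ge(1-n^{-2})\epsilon_0\gamma A\gtrsim\min\{1,\tau/(\sqrt nL)\}.\qquad∎$$

### Proof of Theorem 4.6

When $T\ge n^2$, we have $\eta\sqrt T\le\tau/n$. The upper bounds follow from Theorem 4.3 with $\delta=1/n$ and from $|G|\le1$. The lower bounds follow from Theorem 4.5. For type II with $\tau<\sqrt nL^{16}$, part 2 of that theorem suffices, since then $\tau^{3/2}/n\le L^{16}\sqrt{\tau/n}$. ∎
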